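# The Minimax Order of Utility Loss for CSMA with Worst-case Delay and Non-preemptive Jobs of Non-uniform Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Vaidya gave a Carrier Sense Multiple Access (CSMA) protocol for single-hop networks that serves jobs of non-uniform sizes with a worst-case delay $D$. Their analysis assumes time-scale separation and yields a utility loss of order $D^{-1/2}$. We give a CSMA protocol whose long-run loss per flow is $O(1/D)$ for any fixed job sizes, on every conflict graph and without that assumption. As in their work, jobs are transmitted without interruption, arrivals are bounded and i.i.d., and the utility $U$ is concave with finite slope. We also determine how the loss depends on the sizes. Suppose each flow $f$ has job size $s_f$ and at most $a$ arrivals per slot, with $D\ge 2a\max_f s_f$ and $U'(1)>0$. Then the loss per flow, in the worst case over conflict graphs and arrival laws, has order

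$$\frac{a\operatorname{avg}_f s_f}{D}+\min_{T\in\mathbb N}\Big\{\frac TD+\operatorname{avg}_f\frac{T \bmod s_f}{T}\Big\},$$

with constants depending only on $U$. The lower bound holds even for centralized schedulers that know the future. The protocol uses $O(aD^4)$ memory per flow, and its convergence time may be exponential.

## I. Introduction

A wireless scheduler should use the channel well, meet deadlines, and act on local information. CSMA protocols achieve the first and third goals [2], [3]. Their weakness is delay, since the underlying Markov chain can stay near one schedule for a very long time.

Jobs of different sizes add a second difficulty. If a job cannot be interrupted, neighboring links finish at different moments, and every change of schedule wastes capacity. Changing less often reduces this waste but makes jobs wait longer.

Li and Vaidya [1] address both difficulties. They freeze the schedule for super slots of $T$ slots and enforce deadlines by dropping jobs. Their main result [1, Theorem 4] gives up a fraction at least $(s^{max}-1)/T$ of the capacity region, where $s^{max}$ is the largest job size. It loses a further $O(T/V)$ in utility, where the parameter $V$ is proportional to the worst-case delay $D$. When $s^{max}\ge2$, balancing these terms gives a loss of order $D^{-1/2}$. The proof assumes *time-scale separation*: the CSMA chain is taken to be stationary for the current queue lengths.

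In this paper we remove the assumption, improve the order, and show that the new bound is tight in the worst case. Each link records its arrivals during one frame. The links then use CSMA to optimize a table of reservations for the recorded jobs, and live jobs take over these reservations. For non-preemptive jobs with bounded i.i.d. arrivals, our contributions are the following.

▷ **A guarantee on every network.** Every admitted job is completed by its deadline. The long-run utility per flow is within $O(as^{max}/H)$ of that of the best offline policy with deadline $D-H$, where $H$ is a slack parameter.

▷ **A better tradeoff.** Against the optimum over the *full* capacity region with no deadlines, the loss per flow is $O(1/D)$ for fixed sizes and arrival bound. The constant does not depend on the graph. Loss $\varepsilon$ thus needs delay $O(1/\varepsilon)$ rather than $O(1/\varepsilon^2)$.

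▷ **A matching converse for every mix of sizes.** If $D\ge 2as^{max}$ and $U'(1)>0$, there is a network on which no offline policy improves on our bound by more than a factor depending only on $U$. For example, take $a=1$ and $D=s^3$. The worst-case loss is $\Theta(s^{-2})$ if all jobs have size $s$, but $\Theta(s^{-1})$ if half of the flows have size $s+1$.

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV describes the protocol, Sec. V analyzes it, and Sec. VI concludes. Supporting proofs are in the appendices.

## II. Related Work

Throughput-optimal CSMA was developed by Jiang and Walrand [2] and, in discrete time, by Ni *et al.* [3], whose control phase we reuse. Time-scale separation was removed in [4], [5] by adapting the parameters slowly. These results give no per-job deadline. Shah *et al.* [6] show that high throughput, low delay and low complexity are in general incompatible under standard complexity assumptions. Our results are consistent with this, since our protocol may reject many jobs during a long transient.

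The closest algorithm to ours is the virtual multi-channel CSMA of Huang and Lin [7]. It attains near-optimal utility for unit packets and, under additional conditions, steady-state delay bounds independent of the network size. We take from it the idea of sampling many schedules jointly, with the utility as the potential. Delayed CSMA [8], [9] interleaves several chains to reduce steady-state average delay. These papers do not treat hard deadlines for jobs of different sizes.

For hard deadlines, Neely [10] obtains utility loss $O(1/V)$ with worst-case delay $O(V)$, using max-weight scheduling of packets. Li and Vaidya [1] combine this method with CSMA and with super slots, which were used for non-preemptive jobs in [11]. Tsanikidis and Ghaderi [12] study randomized scheduling of real-time packets. Recently, Jones and Modiano [13] constructed cyclic schedules that meet deadlines for deterministic fluid traffic in multi-hop networks.

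Guiding online decisions by one sample of the input is familiar from prophet inequalities [14], and admission through a simulation with tightened deadlines appears in [15]. Our converse uses Friedgut's stability theorem for intersecting families [16]. We are not aware of an earlier determination of the utility–delay tradeoff as a function of the job sizes, even for centralized schedulers.

## III. Problem Model

We follow [1]. There is a set $\mathcal E$ of single-hop links, each able to send one packet per slot. Link $i$ conflicts with the links in $\mathcal C_i$, and this relation is symmetric.

### A. Flows and jobs

A *flow* is a job type on a link. There are $n$ flows. Each job of flow $f$ has $s_f$ packets. In each slot, at most $a_f$ jobs of $f$ arrive, with mean $\lambda_f>0$. The arrival vectors are i.i.d. over time and may be correlated across flows. Their law is unknown to the links.

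### B. Link scheduling and job transmission

A job started in slot $u$ occupies slots $u,\dots,u+s_f-1$. Thus transmissions are non-preemptive, as in the algorithm of [1]. A *schedule* assigns starting slots to some of the jobs, so that jobs on the same link or on conflicting links never overlap. In each slot, a link can sense whether some conflicting link is transmitting.

### C. Worst-case delay guarantee

Flow $f$ has an integer deadline $D_f\ge 2s_f$. A job that arrives in slot $t$ is either rejected or started in a slot $u$ with

$$t<u,\qquad u+s_f-1\le t+D_f. \tag{1}$$

### D. Throughput utility maximization problem

The utility $U$ is non-negative, non-decreasing, concave and differentiable, with $\gamma=U'(0)\in(0,\infty)$. Hence

$$U(y)\ge U(x)-\gamma(x-y)^+\qquad(x,y\ge0). \tag{2}$$

Let $y_f(t)$ be $s_f/t$ times the expected number of served jobs of $f$ that arrive in slots $1,\dots,t$. The utility of a policy is $\limsup_{t\to\infty}\sum_fU(y_f(t))$.

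The objective in [1] rewards admitted packets and charges $\beta>\gamma$ per dropped packet. By (2) it is at most our objective, and the two agree when no admitted job is dropped. Our protocol drops no admitted job, so both our guarantee and our converse apply to that objective.

We use two benchmarks.

**Definition 1 (Offline optimum).** An *offline policy* is a random schedule that may depend on all past and future arrivals. For a vector $\mathbf d$ of positive integers, $\Psi^{\rm off}(\mathbf d)$ is the supremum of the utility over offline policies that satisfy (1) with deadlines $\mathbf d$.

**Definition 2 (Full-capacity optimum).** Let $\Lambda$ be the convex hull of the indicator vectors of the sets of flows that can transmit together. Then

$$\Psi^*=\max\Big\{\sum_fU(\rho_f):\ \rho\in\Lambda,\ \rho_f\le\lambda_fs_f\ \text{for all } f\Big\}.$$

No policy has utility above $\Psi^*$, whatever its delay.

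| Symbol | Meaning |
|---|---|
| $n$ | number of flows |
| $s_f,\ a_f,\ D_f$ | job size, arrival bound and deadline of flow $f$ |
| $\bar s,\ s^{max}$ | average and maximum of the $s_f$ |
| $\hat D,\ D_{\min}$ | largest and smallest deadline |
| $H_f$ | slack of flow $f$ |
| $P,\ V$ | frame length and weight parameter |

*Table I. Notation.*

## IV. CSMA-based Reservation Algorithm

Fix integers $1\le H_f<D_f$, and set

$$P=\hat D^4,\qquad V=\frac{2\hat D}{\gamma}\max_f\ln(1+a_fD_f).$$

All links know $P$ and $V$. Time is divided into frames $0,1,2,\dots$ of $P$ slots, numbered $1,\dots,P$ within each frame.

### A. Reservation tables

In frame 0, each link rejects all its jobs and stores their arrival slots. We call these arrivals the *record*.

A *candidate* is a pair consisting of a recorded job, say of flow $f$ with arrival slot $t$, and a starting slot $u$ such that

$$t<u,\qquad u+s_f-1\le\min\{t+D_f-H_f,\ P\}. \tag{3}$$

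A *table* $X$ is a set of candidates that forms a schedule of the recorded jobs. Its elements are *reservations*. Let $N_f(X)$ count the reservations of flow $f$, and let

$$\Phi(X)=\sum_fU\big(s_fN_f(X)/P\big).$$

The table used in frame $k$ is $X_k$, with $X_0=\emptyset$. Each link stores only its own part of the record and of the table.

### B. Distributed dynamic algorithm

Every frame $k\ge1$ starts with the control phase of [1], [3]. Each link picks a uniform backoff among a fixed number (at least two) of mini-slots. It then sends an INTENT message, unless it has already heard one, and it *wins* if its message does not collide. We need only three facts: winners do not conflict, every link wins with positive probability, and each control phase uses fresh randomness.

> **Algorithm 1: Link $i$ in frame $k\ge1$**
>
> 1. **Link scheduling.** If $i$ wins and has a candidate, it picks one of its candidates $c$ uniformly. Let $f$ be the flow of $c$, let $X^-=X_{k-1}\setminus\{c\}$, and let $N=N_f(X^-)$. If $X^-\cup\{c\}$ is a table, link $i$ includes $c$ in $X_k$ with probability $e^w/(1+e^w)$ and excludes it otherwise, where
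> $$w=VP\big[U(s_f(N+1)/P)-U(s_fN/P)\big].$$
> Link $i$ makes no other change to its reservations.
>
> 2. **Rate control.** Live jobs are handled in order of arrival. A job claims the earliest unclaimed reservation of its flow, in the current frame, whose starting slot satisfies (1). If there is none, the job is rejected.
>
> 3. **Job transmission.** Link $i$ transmits during each of its reservations. It sends the job that claimed the reservation, or dummy packets if there is none.

**Remark.** The rule for updating the table does not involve live arrivals or queue lengths. Given the record, $(X_k)$ is therefore a time-homogeneous Markov chain, and no separation of time scales is needed. The slack $H_f$ absorbs the difference between live and recorded arrivals.

### C. Computation/communication complexities

**Computation.** Step 1 needs one scan of the link's own data per frame. Step 2 needs one advancing pointer per flow. Each flow therefore costs $O(a_f)$ amortized operations per slot and $O(a_fP)$ words of memory, regardless of the network size.

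**Communication.** A link sends at most one INTENT message per frame. It obtains all other information by carrier sensing.

## V. Performance Analysis

**Lemma 1 (Feasible tables).** *Link $i$ can carry out Step 1 from its own data and what it sensed in frame $k-1$. Every $X_k$ is a table.*

The proof is in Appendix A.

**Theorem 1 (Worst-case delay guarantee).** *On every sample path, data transmissions are collision-free, and every admitted job of flow $f$ is completed within $D_f$ slots of its arrival. At most $D_f$ admitted packets of $f$ are waiting at the end of any slot.*

*Proof.* By Lemma 1, reservations do not collide. Each admitted job has its own reservation, which satisfies (1). All waiting packets of $f$ are thus sent within the next $D_f$ slots, at most one per slot. ∎

**Theorem 2 (Near-optimal tables).** *Given the record, the law of $X_k$ converges to $\pi(X)\propto e^{VP\Phi(X)}$, and*

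$$\mathbb E_\pi\Phi\ge\max_X\Phi(X)-\frac{n\gamma}{2\hat D}.$$

This is also proved in Appendix A. The next lemma, proved in Appendix B, bounds the cost of substituting one random stream for another.

**Lemma 2 (Matching two streams).** *Let $\alpha(1),\dots,\alpha(K)$ and $\alpha'(1),\dots,\alpha'(K)$ each be an i.i.d. sequence of non-negative integers. Suppose both have mean $\nu>0$, and their variances are at most $\kappa\nu$ and $\kappa'\nu$. Place $\alpha(t)$ left items and $\alpha'(t)$ right items at time $t$. For an integer $h\ge1$, allow a left item at time $t$ to be matched to a right item at a time in $[t,t+h]$. Then the size $M$ of a maximum matching satisfies*

$$\mathbb EM\ge\nu K-\nu h-\frac{K(\kappa+\kappa')}{h}.$$

The two benchmarks are related as follows (Appendix C).

**Lemma 3 (Cost of deadlines).** *For all deadlines $\mathbf d$ and every integer $T\ge1$,*

$$\Psi^*-\Psi^{\rm off}(\mathbf d)\le\gamma\sum_f\Big[\frac{4(a_fs_f+T)}{d_f}+\frac{T\bmod s_f}{T}\Big], \tag{4}$$

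$$\Psi^*-\Psi^{\rm off}(\mathbf d)\le\frac{5\gamma}{\min_f d_f}\sum_f(n+1+a_f)s_f. \tag{5}$$

We can now state the main result.

**Theorem 3 (Utility-optimality).** *In the model of Sec. III, on every conflict graph, the utility $\Psi$ of Algorithm 1 satisfies*

$$\Psi\ge\Psi^{\rm off}(\mathbf D-\mathbf H)-6\gamma\sum_f\frac{a_fs_f}{H_f}. \tag{6}$$

*If $H_f=\lceil D_f/2\rceil$ for all $f$, then also*

$$\Psi\ge\Psi^*-\gamma\min_{T\in\mathbb N}\sum_f\Big[\frac{24a_fs_f+12T}{D_f}+\frac{T\bmod s_f}{T}\Big], \tag{7}$$

$$\Psi\ge\Psi^*-\frac{30\gamma}{D_{\min}}\sum_f(n+a_f)s_f. \tag{8}$$

The integer $T\ge1$ appears only in the analysis. The algorithm does not choose it.

*Proof.* We first compare the live throughput with the best table, and then compare the best table with offline policies.

*Live jobs use most reservations.* Fix a flow $f$ and a frame $k\ge1$. Apply Lemma 2 with the live jobs on the left, the recorded jobs on the right, $K=P$ and $h=H_f$. A variable in $[0,a_f]$ has variance at most $a_f$ times its mean, so we may take $\kappa=\kappa'=a_f$. The record contains $\lambda_fP$ jobs of $f$ in expectation. The expected number of them left unmatched is therefore at most

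$$\lambda_fH_f+\frac{2a_fP}{H_f}\le\frac{3a_fP}{H_f},$$

where we used $P\ge H_f^2$.

Suppose a live job at slot $t$ is matched to a recorded job at slot $t'\in[t,t+H_f]$, and the latter has a reservation starting at $u$. By (3), $u>t$ and $u+s_f-1\le t+D_f$. So the live job may use this reservation.

Step 2 of the algorithm admits as many jobs as any feasible assignment of live jobs to reservations (Appendix B). The expected number of admitted jobs in frame $k$ is thus at least $\mathbb EN_f(X_k)-3a_fP/H_f$.

There are finitely many records, and the arrivals in frame $k$ are independent of the record and of $X_k$. By Theorem 2, the limit $y_f=\lim_ty_f(t)$ therefore exists, and

$$y_f\ge\frac{s_f}{P}\,\mathbb E\,\mathbb E_\pi N_f-\frac{3a_fs_f}{H_f}.$$

Here the outer expectation is over the record. Using (2), Jensen's inequality and Theorem 2, we obtain

$$\Psi\ge\mathbb E\max_X\Phi(X)-\frac{n\gamma}{2\hat D}-3\gamma\sum_f\frac{a_fs_f}{H_f}. \tag{9}$$

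*Offline policies yield good tables.* Fix an offline policy with deadlines $\mathbf D-\mathbf H$, and denote its throughputs by $y^\circ_f(t)$. Let $L=\hat D^2$ and let $t$ be a multiple of $L$. Divide slots $1,\dots,t$ into blocks of length $L$, and choose one block uniformly and independently of everything else. Keep the arrivals in this block, and keep the transmissions of those jobs that both arrive and finish in it.

Let $Y_f\in[0,1]$ be the number of kept transmitted packets of flow $f$, divided by $L$. Jobs of $f$ that arrive in the block and finish after it lie within an interval of at most $D_f+s_f\le2\hat D$ slots, and they do not overlap. Hence

$$\mathbb EY_f\ge y_f^\circ(t)-2/\hat D.$$

Now concatenate $\hat D^2$ independent copies of this random block. The resulting arrivals are $P$ i.i.d. slots, so they have the law of the record. The kept transmissions form a table $X$ for these arrivals.

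The quantity $s_fN_f(X)/P$ is an average of $\hat D^2$ independent copies of $Y_f$. Its standard deviation is at most $1/(2\hat D)$. By (2),

$$\mathbb E\max_X\Phi(X)\ge\sum_fU(y^\circ_f(t))-\frac{5n\gamma}{2\hat D}. \tag{10}$$

Since arrivals are bounded, restricting $t$ to multiples of $L$ does not change the limit superior of the sum in (10). Take this limit superior, and then the supremum over offline policies. Combining the result with (9) and $1/\hat D\le a_fs_f/H_f$ proves (6).

Finally, let $H_f=\lceil D_f/2\rceil$. Then $6/H_f\le12/D_f$ and $D_f-H_f\ge D_f/3$. Substituting (4) into (6) gives (7), and substituting (5) gives (8). ∎

For a common deadline $D$, define

$$\Gamma(D)=\min_{T\in\mathbb N}\Big\{\frac TD+\frac1n\sum_f\frac{T\bmod s_f}{T}\Big\}.$$

This depends only on $D$ and on the *size mix*, that is, the fraction of flows of each size. If all $a_f\le a$, then (7) gives

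$$\frac{\Psi^*-\Psi}{n}\le24\,U'(0)\Big(\Gamma(D)+\frac{a\bar s}{D}\Big). \tag{11}$$

**Theorem 4 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose $U'(1)>0$. Fix a size mix, an integer $a\ge1$ and a common deadline $D\ge2as^{max}$. Then there is a network with this size mix, one flow per link, and independent arrivals of at most $a$ jobs per flow and slot, for which*

$$\frac{\Psi^*-\Psi^{\rm off}(D)}{n}\ge c\,U'(1)\Big(\Gamma(D)+\frac{a\bar s}{D}\Big).$$

The proof is in Appendix D. The network depends on $D$ and is very large. Its nearly maximum independent sets are all close to one of many mutually independent patterns. Switching often between patterns wastes slots, while switching rarely serves the links too unevenly.

**Remark (throughput–delay tradeoff).** Under the hypotheses of Theorem 4, the loss per flow in the worst case over networks and arrival laws is $\Theta(\Gamma(D)+a\bar s/D)$. This holds both for Algorithm 1 and for the best offline policy. Three cases illustrate the formula.

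1. *Fixed sizes.* Taking $T$ to be the least common multiple of the sizes gives $\Gamma(D)\le\operatorname{lcm}(s_f)/D$. The worst-case loss is then $\Theta(1/D)$. For a fixed network, (8) gives loss $O(1/D)$ with only polynomial dependence on the sizes.

2. *Arbitrary sizes.* Taking $T=\lceil\sqrt{\bar sD}\rceil$ gives $\Gamma(D)\le3\sqrt{\bar s/D}$.

3. *Sizes $s$ and $s+1$ in equal proportions.* For $s\ge3$, Appendix E shows that
$$\frac1{4s}\le\Gamma(D)\le\frac2s\qquad\text{for all } s^2\le D\le s^3. \tag{12}$$
With $a=1$, raising the deadline from $s^2$ to $s^3$ thus gains at most a constant factor. At $D=s^3$ the loss has order $\sqrt{\bar s/D}$. So the square root in case 2 is unavoidable in a bound that depends only on $\bar s/D$.

## VI. Conclusion and Remarks

For non-preemptive jobs with bounded i.i.d. arrivals, a CSMA protocol attains the best worst-case order of long-run utility loss under a hard deadline. It needs neither time-scale separation nor job dropping. The cost of non-uniform sizes is governed by how well a single interval length can be filled by each of the sizes.

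Two questions remain. First, our delay guarantee holds from the first slot, but our utility guarantee is asymptotic, and the table may take exponential time to mix. It would be useful to identify topologies on which convergence is fast. Second, (8) can improve on (11) in small networks, and we have not determined the optimal dependence on $n$.

## Appendix A. Proofs of Lemma 1 and Theorem 2

Suppose $X_{k-1}$ is a table. For a candidate $c$ of link $i$, the set $X^-\cup\{c\}$ is a table exactly when three conditions hold:

- the job of $c$ has no other reservation;
- $c$ overlaps no other reservation of link $i$;
- $c$ overlaps no reservation of a link in $\mathcal C_i$.

Link $i$ can check the first two from its own data. It can check the third because every reserved slot carried a transmission in frame $k-1$.

The decision of a winner depends only on its own reservations and those of conflicting links. No other winner changes these. So the simultaneous updates have the same effect as sequential ones, each of which maps tables to tables. Lemma 1 follows by induction.

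Now fix the record. When $X^-\cup\{c\}$ is a table, we have $\pi(X^-\cup\{c\})/\pi(X^-)=e^w$. Each update thus resamples the membership of $c$ from its conditional law under $\pi$, and so preserves $\pi$. The winners and their candidates are chosen independently of $X_{k-1}$. Hence $\pi$ is stationary.

From any nonempty table, there is a positive probability of deleting a reservation and adding none. The empty table is therefore reachable from every state, and it has a self-loop. So the finite chain has a single recurrent class, which is aperiodic, and its law converges to $\pi$.

In each slot, a table starts either no job of $f$ or one of at most $a_fD_f$ recorded jobs. The set $\mathcal X$ of tables therefore satisfies

$$\ln|\mathcal X|\le P\sum_f\ln(1+a_fD_f)\le VP\,\frac{n\gamma}{2\hat D}.$$

Writing $\operatorname{Ent}(\pi)\le\ln|\mathcal X|$ for the entropy of $\pi$, we have

$$VP\,\mathbb E_\pi\Phi=\ln\sum_Xe^{VP\Phi(X)}-\operatorname{Ent}(\pi)\ge VP\max_X\Phi(X)-\ln|\mathcal X|.$$

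Dividing by $VP$ proves Theorem 2. ∎

## Appendix B. Proof of Lemma 2 and Optimality of the Admission Rule

We start with the standard second-moment bound for a finite buffer. Let $x_1,\dots,x_K$ be i.i.d. with mean zero and variance $\sigma^2$, and let $b>0$. Put $Q_0=0$ and

$$Q_t=\min\{b,(Q_{t-1}+x_t)^+\},\qquad O_t=(Q_{t-1}+x_t-b)^+.$$

Then $Q_t^2+2bO_t\le(Q_{t-1}+x_t)^2$. Taking expectations and summing gives $\mathbb E\sum_tO_t\le K\sigma^2/(2b)$.

Also $x_t\le Q_t-Q_{t-1}+O_t$. So $\sum_{t\in I}x_t-b\le\sum_{t\in I}O_t$ for every interval $I$. It follows that

$$\mathbb E\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{t\in I}x_t-b\Big)\le\frac{K\sigma^2}{2b}, \tag{13}$$

where $\mathcal I$ ranges over families of disjoint intervals in $[1,K]$.

*Proof of Lemma 2.* Discard the left items at times after $K-h$. Their expected number is at most $\nu h$. By the deficiency form of Hall's theorem, a maximum matching leaves $\max_S(|S|-|\partial S|)$ of the remaining left items unmatched. Here $S$ ranges over sets of these items, and $\partial S$ is the set of their neighbors.

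Fix $S$. Merge overlapping windows $[t,t+h]$ of its items into disjoint intervals $[u_j,v_j+h]\subseteq[1,K]$. Each item of $S$ lies at a time in some $[u_j,v_j]$. With $b=\nu h/2$,

$$|S|-|\partial S|\le\sum_j\Big(\sum_{t=u_j}^{v_j}(\alpha(t)-\nu)-b\Big)+\sum_j\Big(\sum_{t=u_j}^{v_j+h}(\nu-\alpha'(t))-b\Big).$$

By (13), the expected maxima of the two sums are at most $K\kappa/h$ and $K\kappa'/h$. ∎

*The admission rule is optimal.* This is the exchange argument for convex bipartite graphs [18]. Fix a flow and a frame. Take a maximum feasible assignment that agrees with Step 2 on all jobs before job $j$. If Step 2 rejects $j$, then no reservation is available to $j$, so the assignment rejects it too.

Otherwise Step 2 gives $j$ a reservation $r$. Modify the assignment by giving $r$ to $j$. If a later job $j'$ held $r$, give $j'$ the former reservation $r'$ of $j$, if there was one. This is feasible because $r'$ starts after $r$, and the deadline of $j'$ is no earlier than that of $j$. The size of the assignment does not decrease, so induction on $j$ proves the claim. ∎

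## Appendix C. Proof of Lemma 3

Let $\rho$ attain $\Psi^*$. By Carathéodory's theorem, $\rho=\sum_{j=0}^n\theta_j\mathbf 1_{I_j}$, where $\theta$ is a probability vector and the flows in each $I_j$ can transmit together.

Both bounds use the following construction. Divide time into super slots of length $T$. Suppose super slot $k+1$ offers flow $f$ a number $\alpha'(k)$ of collision-free positions for whole jobs. Suppose these numbers are i.i.d., with mean $\nu_f\in(0,\lambda_fT]$ and variance at most $\kappa'_f\nu_f$.

Keep each arriving job of $f$ independently with probability $\nu_f/(\lambda_fT)$. The number $\alpha(k)$ kept in super slot $k$ has mean $\nu_f$. It is a sum of independent variables in $[0,a_f]$, so its variance is at most $a_f\nu_f$.

Match jobs to positions by Lemma 2, on consecutive stretches of $K$ super slots. A matched job is completed within $(h_f+2)T$ slots. As $K\to\infty$, the guaranteed throughput tends to

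$$\frac{s_f}{T}\Big(\nu_f-\frac{a_f+\kappa_f'}{h_f}\Big). \tag{14}$$

This is trivially a valid lower bound when $\nu_f=0$ as well.

*Proof of (4).* In each super slot, independently activate $I_j$ with probability $\theta_j$. Give each active flow $q_f=\lfloor T/s_f\rfloor$ consecutive positions. Then $\nu_f=\rho_fq_f\le\lambda_fT$, and we may take $\kappa'_f=q_f$.

If $d_f\ge4T$, choose $h_f=\lfloor d_f/T\rfloor-2\ge d_f/(4T)$. Since $\rho_f\le1$, the value in (14) is at least

$$\rho_f-\frac{T\bmod s_f}{T}-\frac{4(a_fs_f+T)}{d_f}.$$

If $d_f<4T$, this expression is negative and we need not serve $f$. Now apply (2).

*Proof of (5).* Let $d=\min_fd_f$. The bound is trivial if $d<3$. Otherwise take $T=\lfloor d/3\rfloor\ge d/5$. In every super slot, activate each $I_j$ in turn for $\lfloor\theta_jT\rfloor$ slots. Flow $f$ receives a deterministic number of positions,

$$\nu_f=\sum_{j:f\in I_j}\lfloor\theta_jT/s_f\rfloor,\qquad\text{with}\quad\rho_fT-(n+1)s_f\le s_f\nu_f\le\rho_fT.$$

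With $\kappa'_f=0$ and $h_f=1$, the value in (14) is at least $\rho_f-(n+1+a_f)s_f/T$. Apply (2) again. ∎

## Appendix D. Proof of Theorem 4

We use two facts. First, Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence

$$\mathbb EZ=0,\quad\mathbb EZ^2=v,\quad\mathbb EZ^4\le4v^2\quad\Longrightarrow\quad\mathbb EZ^+\ge\sqrt v/4. \tag{15}$$

For the second, put $p=1/4$. Let $\mu$ be the law of a random subset of $\{1,\dots,m\}$ that contains each element independently with probability $p$. A family of nonempty sets is *intersecting* if every two of its members meet.

**Stability theorem** (Friedgut [16]; see also [17, Theorems 1.7 and 1.9]). *There is an absolute constant $C_0\ge1$ such that, for every $m$, every intersecting family $\mathcal A$ satisfies $\mu(\mathcal A)\le p$ and, for some $j$,*

$$\mu\{A\in\mathcal A:j\notin A\}\le C_0\,(p-\mu(\mathcal A)).$$

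Write $\Gamma=\Gamma(D)$, and note that

$$\bar s/D\le\Gamma\le2.$$

The upper bound follows by taking $T=1$. For the lower bound, fix $T$. If $s_f\le T$ then $s_f/D\le T/D$, and otherwise $s_f/D\le1=(T\bmod s_f)/T$.

It therefore suffices to construct one network with loss $\Omega(U'(1)\Gamma)$ per flow and, for $a\ge2$, another with loss $\Omega(U'(1)a\bar s/D)$ per flow.

### 1) The first network

Set

$$c_1=\frac{2^{-15}}{1+C_0},\qquad\ell=\frac{\Gamma D}{2},\qquad W=\Big\lceil\frac{2^{14}D}{\Gamma}\Big\rceil.$$

Then

$$W\Gamma\le2^{15}D,\qquad W\ell\ge2^{13}D^2,\qquad2\ell\le2^{-12}W. \tag{16}$$

The integers $m\ge2$ and $J$ are chosen below. For each $\omega\in\{0,1,2,3\}^m$, create a *cluster* of $J$ links with the given size mix. Let $\xi_j(\omega)=\mathbf 1\{\omega_j=0\}$.

Links in one cluster do not conflict. Links in distinct clusters $\omega,\omega'$ conflict unless $\xi_j(\omega)=\xi_j(\omega')=1$ for some $j$. A link with job size $s$ receives one job with probability $p/s$ in each slot, independently of everything else.

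Let $\langle\cdot\rangle$ denote the uniform average over $\omega$. Under this average, the $\xi_j$ are independent Bernoulli variables with mean $p$.

For each $j$, all clusters with $\xi_j=1$ can transmit together. Mixing these $m$ sets uniformly offers cluster $\omega$ the rate $\frac1m\sum_j\xi_j(\omega)$. Since $\Lambda$ is closed under decreasing coordinates, (2) gives

$$\Psi^*/n\ge U(p)-\gamma/\sqrt m. \tag{17}$$

### 2) Loss in one window

Fix a realization of the arrivals, a schedule that meets the deadline $D$, and a window of $W$ slots. Sums over $t$ below run over this window.

Let $g_t(\omega)$ be the fraction of links in cluster $\omega$ that transmit in slot $t$. Define

$$b_t=\mathbf 1\{g_t>0\},\qquad\delta_t=p-\langle g_t\rangle,\qquad\Delta=\sum_t\delta_t.$$

Let $A(\omega)$ be the number of packets per link that arrive at cluster $\omega$ during the window or the preceding $D$ slots. The deadline implies $\sum_tg_t\le A$. Put $\eta=\langle(A-p(W+D))^+\rangle$.

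**Claim.** *If $\eta\le D$, then $\Delta>c_1W\Gamma$.*

Suppose instead that $\eta\le D$ and $\Delta\le c_1W\Gamma$. In particular, $\Delta\le2c_1W$.

*Step 1: each slot is close to one pattern.* We show that $\langle b_t\rangle\le p$ and that, for some index $j(t)$, the function $z_t=\xi_{j(t)}$ satisfies

$$\langle(b_t-z_t)^+\rangle\le C_0\,(p-\langle b_t\rangle).$$

If some active cluster has no zero coordinate, it is the only active cluster. Then $\langle b_t\rangle\le1/16$, and any index works. Otherwise the sets $\{j:\omega_j=0\}$ of the active clusters form an intersecting family of $\mu$-measure at least $\langle b_t\rangle$, and the stability theorem applies.

Since $g_t\le b_t$ and $\langle z_t-g_t\rangle=\delta_t$, we conclude that $\delta_t\ge0$ and

$$\langle b_t-g_t\rangle\le\delta_t,\qquad\langle(b_t-z_t)^+\rangle\le C_0\delta_t,\qquad\langle(z_t-g_t)^+\rangle\le(1+C_0)\delta_t. \tag{18}$$

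*Step 2: most activity occurs in long runs.* For each $\omega$, split the slots of the window with $b_t(\omega)=1$ into maximal runs of consecutive slots. Call a run *short* if its length is at most $\ell$, and *long* otherwise.

Consider a short run of length $T$ that contains neither endpoint of the window. The whole cluster is idle just before and just after it. Since jobs are non-preemptive, a link with job size $s$ sends only whole jobs in the run, and is idle for at least $T\bmod s$ of its slots. By the definition of $\Gamma$,

$$\sum_{t\in\text{run}}(b_t-g_t)(\omega)\ge\frac1n\sum_f(T\bmod s_f)\ge T\Big(\Gamma-\frac TD\Big)\ge\frac{T\Gamma}2.$$

By (18), the total length of such runs, averaged over $\omega$, is at most $2\Delta/\Gamma\le2c_1W$. Short runs that contain an endpoint have total length at most $2\ell$. Using (16), the average total length of the long runs is at least

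$$pW-\Delta-2c_1W-2\ell\ge\big(\tfrac14-2^{-11}\big)W.$$

*Step 3: patterns persist.* Fix an integer $0\le h\le\ell/4$. In this step, consider only those $t$ for which $t+h$ also lies in the window. A long run of length $T$ contains at least $3T/4$ pairs $(t,t+h)$. Therefore

$$\sum_t\langle b_tb_{t+h}\rangle\ge\tfrac34\big(\tfrac14-2^{-11}\big)W.$$

On the other hand,

$$b_tb_{t+h}\le z_tz_{t+h}+(b_t-z_t)^++(b_{t+h}-z_{t+h})^+.$$

The average $\langle z_tz_{t+h}\rangle$ is $1/4$ if $j(t)=j(t+h)$, and $1/16$ otherwise. Let $R_h$ count the slots $t$ with $j(t)=j(t+h)$. By (18),

$$\sum_t\langle b_tb_{t+h}\rangle\le\frac W{16}+\frac{3R_h}{16}+2C_0\Delta.$$

Since $2C_0\Delta\le2^{-13}W$, the two bounds give $R_h\ge W/2$.

Let $\tau_j$ count the slots of the window with $j(t)=j$. Then $\sum_j\tau_j^2$ counts the ordered pairs of slots with the same index. By (16),

$$\sum_j\tau_j^2\ge\sum_{h=0}^{\lfloor\ell/4\rfloor}R_h\ge\frac{W\ell}8\ge2^{10}D^2.$$

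*Step 4: persistent patterns give uneven service.* Let

$$Z=\sum_tz_t-pW=\sum_j\tau_j(\xi_j-p).$$

It has mean zero and variance $v=\frac3{16}\sum_j\tau_j^2\ge192D^2$. Since $\langle(\xi_j-p)^4\rangle=\frac{21}{256}\le3(\frac3{16})^2$, independence gives $\langle Z^4\rangle\le3v^2$. So (15) yields $\langle Z^+\rangle>3D$.

However, $\sum_tg_t\le A$ implies

$$Z^+\le\sum_t(z_t-g_t)^++(A-p(W+D))^++pD.$$

By (18) and (16),

$$\langle Z^+\rangle\le(1+C_0)\Delta+\eta+D/4\le9D/4.$$

This contradiction proves the claim.

### 3) From windows to utility

The quantity $A(\omega)$ is an average of $J$ independent variables. Each has mean at most $p(W+D)$ and variance at most $(W+D)s^{max}$. Hence $\mathbb E\eta\le\sqrt{(W+D)s^{max}/J}$.

Choose $J$ so large that this is at most $D/2$. Then $\eta\le D$ with probability at least $1/2$. The argument of Step 1 shows that $\Delta\ge0$ always. By the claim, every offline policy has $\mathbb E\Delta\ge c_1W\Gamma/2$ in every window.

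Served jobs that arrive by slot $t$ finish by slot $t+D$. Summing over consecutive windows therefore gives

$$\limsup_{t\to\infty}\frac1n\sum_fy_f(t)\le p-\frac{c_1\Gamma}2.$$

By concavity and $U'(p)\ge U'(1)$,

$$\Psi^{\rm off}(D)/n\le U(p)-U'(1)\,c_1\Gamma/2.$$

Choose $m$ so large that $\gamma/\sqrt m\le U'(1)c_1\Gamma/4$. By (17), the loss per flow is at least $U'(1)c_1\Gamma/4$.

### 4) The second network

Let $a\ge2$, and take links with no conflicts. For flow $f$, put $B=as_f$, so that $2\le B\le D$. In each slot, a batch of $a$ jobs arrives with probability $1/B$. The load is one packet per slot, so $\Psi^*=nU(1)$.

Let $W'=\lceil128D^2/B\rceil\le129D^2/B$. The number of packets that arrive in $W'$ slots is $W'+Z$, where $Z$ is a sum of independent centered variables bounded by $B$. Its variance is

$$v=W'(B-1)\ge64D^2\ge B^2.$$

Thus $\mathbb EZ^4\le3v^2+B^2v\le4v^2$, and (15) gives $\mathbb EZ^+\ge2D$.

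At most $W'+D$ of these packets can be served. The expected number lost is therefore at least $\mathbb E(Z-D)^+\ge D$. It follows that

$$\limsup_{t\to\infty}y_f(t)\le1-\frac{D}{W'}\le1-\frac{as_f}{129D}.$$

By concavity, the loss per flow is at least $U'(1)a\bar s/(129D)$. Taking the network with the larger loss proves the theorem. ∎

## Appendix E. Proof of (12)

Taking $T=s+1$ gives

$$\Gamma(D)\le\frac{s+1}{s^2}+\frac1{2(s+1)}\le\frac2s.$$

For the lower bound, if $T>s^2/2$ then $T/D\ge1/(2s)$. Otherwise write $T=qs+r=q'(s+1)+r'$, with $r=T\bmod s$ and $r'=T\bmod(s+1)$. Then $q'\le q$ and $q'\le s/2$. There are three cases.

- If $q=q'=0$, then $r=T$.
- If $q=q'\ge1$, then $r=q+r'\ge q\ge T/(2s)$.
- If $q>q'$, then $r'\ge s-q'\ge s/2\ge T/s$.

In each case $(r+r')/(2T)\ge1/(4s)$, as required. ∎
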